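\documentclass[11pt]{article}
\usepackage[margin=.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\wid}{\mathrm{width}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\title{What Survives a Chain of Private Derivative Works?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential privacy has been proposed as a safeguard against copying by generative models. It constrains how an output depends on the training set, but protected expression can also reach a model through derivative works. We determine how much can travel this way when the derivatives are themselves generated privately. In our setting each generation consists of $n$ works, each drawn independently by an $\eps$-differentially private algorithm that reads the previous generation and one protected work. The initial generation is arbitrary. Fix $B=n\eps$ and let $n$ grow. The largest amount of information about the protected work that generation $t$ can hold, for $C\log n\le t\le\exp(n^{1/4})$, is $o(1)$ if $B<2$, $\Theta(\log n)$ if $2<B<4$, and $\Theta(n)$ if $B>4$. The first threshold is a form of Dobrushin's condition. Our main contribution is the second threshold and the logarithmic regime below it. The logarithmic upper bound holds over every finite domain, and for approximate privacy with sufficiently small $\delta$. For $B>4$ we also construct a private chain that loads $\Omega(n)$ bits of a work from a single copy in its training set, and keeps them for exponentially many generations after that copy is removed.
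\end{abstract}

\section{Introduction}

Generative models are increasingly trained on the outputs of earlier generative models \cite{shumailov}. A work that entered one training set may therefore shape later models that never saw it. Copyright law is familiar with this situation, since expression taken from a derivative can infringe the original. The main formal proposals for copyright protection, differential privacy (DP) \cite{dmns,blm} and near access-freeness (NAF) \cite{vkb}, constrain only one step of this process.

Elkin-Koren, Hacohen, Livni and Moran \cite{ehlm} argued that such stability guarantees err in both directions. They are under-inclusive, because expression can arrive through derivatives and snippets. They are over-inclusive, because they obstruct the reuse of ideas and facts. These arguments are legal ones, and the derivatives in their examples obey no stability constraint. One might hope that the first problem disappears once every author complies, and one might fear that the second problem then compounds. Both possibilities concern the same question:

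\begin{center}
\emph{If every work is generated privately from the works before it,\\ how much can be handed down through the generations?}
\end{center}

We answer this question for what \cite{ehlm} call \emph{content safety}, where each output is private although the trained model need not be. Suppose that every generation has $n$ outputs, drawn independently given the training set, and that each output is $\eps$-DP. For small $\eps$ there are two critical sizes, $n=2/\eps$ and $n=4/\eps$. Below the first, the chain forgets its origin. Between the two, it can retain order $\log n$ bits and no more. This suffices for a statistical parameter and is far too little for a long text. Above the second, it can retain order $n$ bits, which is the most that even a single step of private generation can transmit. The upper bounds allow arbitrary algorithms, which may change from one generation to the next.

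We also show that deduplication does not close the gap. Above the second threshold, a private chain that has repeated access to a single copy of a work can build its own derivatives of it. Eventually each generation determines the work, and the copy is no longer needed.

\subsection{Related Work}

Content safety under DP is the private prediction of Dwork and Feldman \cite{df}. Its relation to copyright is studied in \cite{vkb,ehlm}. Cohen \cite{cohen} shows that a user can reconstruct training data from many NAF outputs, and proves a positive guarantee for private \emph{models} trained on suitably deduplicated data. That user keeps an unconstrained record of the answers. In our setting the only memory is the current generation, and it must itself be rewritten privately. Mukherjee and Chang \cite{mc} discuss laundering through recursive training as a legal problem. Cairney-Leeming, Bombari and Mondelli \cite{cbm} find a transition for reconstruction from one private release. Privacy amplification by further Markov steps and by synthetic data is studied in \cite{bbgg,pbtb}.

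The threshold $n\eps=2$ is essentially Dobrushin's contraction condition \cite{dobrushin}, and we claim little novelty for it. Whether \emph{any} information survives a network of noisy gates is the subject of \cite{es,pw,mmp}, and storage at a positive rate with sufficiently reliable components goes back to Taylor \cite{taylor}. Contraction bounds of this kind stop applying once one bit can survive. To our knowledge, the second threshold and the logarithmic regime have not appeared before.

Our upper bound uses Plotkin's averaging argument \cite{plotkin}. It also uses the idea, familiar from pinning lemmas \cite{montanari,rt}, that revealing a few bits controls the overlap of two independent samples. We implement that step with random hyperplanes, as in \cite{kms}. The constructions use Gilbert--Varshamov codes, McShane's extension theorem \cite{mcshane} and the exponential mechanism \cite{mt}.

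\section{Algorithmic stability across generations}\label{sec:results}

Works belong to a finite set $Z$ of arbitrary size. The protected content $c$ is a random variable with finite range. Logarithms are natural, $I$ denotes mutual information, and $d_H$ denotes Hamming distance.

\paragraph{Private chains}
An algorithm $p$ is $(\eps,\delta)$-DP if $p(E\mid D)\le e^\eps p(E\mid D')+\delta$ for every event $E$ and all inputs $D,D'$ that differ in one work. An \emph{$(\eps,\delta)$-private chain} is a sequence of corpora $S_0,S_1,\ldots\in Z^n$ of the following form.
\begin{enumerate}
\item The corpus $S_0$ may depend on $c$ arbitrarily.
\item For $t\ge1$, given $c,S_0,\ldots,S_{t-1}$, the $n$ works of $S_t$ are independent, and the $v$-th has law $p_{t,v}(\cdot\mid c,S_{t-1})$.
\item Each $p_{t,v}$ is $(\eps,\delta)$-DP in its $n+1$ input works, with $c$ counted as one work.
\end{enumerate}
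We say \emph{$\eps$-private} when $\delta=0$, and we write
\[ B=n\eps . \]
The index $v$ can be viewed as a fixed prompt, and any other fixed training data can be built into $p_{t,v}$. A chain is \emph{promptless} if $p_{t,v}$ does not depend on $v$. Each generation is then an i.i.d.\ sample from one model.

\paragraph{Three regimes}
Let $\mathcal M(n,\eps,t)$ be the supremum of $I(c;S_t)$ over all $Z$, all $c$ and all $\eps$-private chains.

\begin{theorem}\label{thm:main}
Fix $B>0$ with $B\notin\{2,4\}$. There is $C$ such that for all sufficiently large $n$ and all $C\log n\le t\le\exp(n^{1/4})$,
\[
\mathcal M(n,B/n,t)=
\begin{cases}
O\big((\log n)/n\big) & \text{if } B<2,\\
\Theta(\log n) & \text{if } 2<B<4,\\
\Theta(n) & \text{if } B>4.
\end{cases}
\]
All constants depend only on $B$. The lower bounds are attained by promptless chains.
\end{theorem}

\paragraph{What must be forgotten}
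The upper bounds in the first and third regimes are elementary.

\begin{proposition}\label{prop:easy}
For every $\eps$-private chain and all $1\le s\le t$,
\[ I(c;S_t)\le\min\Big\{B(n+1),\ \ sB^2/n+nB(B/2)^{s-1}\Big\}. \]
\end{proposition}

The central result is the bound in the middle regime. It holds for approximate privacy as well.

\begin{theorem}\label{thm:log}
For every $B<4$ there is $C$ such that the following holds whenever $n\ge C$, $t\ge C\log n$ and $\delta\le n^{-2}$. If $c$ takes at most $2^L$ values, then every $(B/n,\delta)$-private chain satisfies
\[ I(c;S_t)\le C\,(\log n+n^2\delta L). \]
\end{theorem}

The constant $4$ arises as follows. If two models are at total variation distance $r$, then privacy keeps their expected successors within a factor of about $e^{Br}$ of each other. Those successors can be at distance about $Br/2$, which explains the first threshold. However, \emph{many} distributions within such a factor of one another have average distance at most about $Br/4$. So when $B<4$ a chain can pull a few alternatives apart, but it must contract a large family of equidistant ones. A general family is not equidistant, and the chain may rearrange it at every step. We show that revealing $O(1)$ bits per generation restores the contraction. After $O(\log n)$ generations only sampling noise remains.

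\paragraph{What can be remembered}
Say that a chain \emph{keeps $L$ bits} during a set of generations if $c$ ranges over $\{0,1\}^L$ and there is a decoder with the following property. For every $c$, with probability at least $0.99$, the decoder returns $c$ from $S_t$ for all $t$ in the set.

\begin{proposition}\label{prop:keep}
For all sufficiently large $n$ there are promptless $\eps$-private chains, in which no $p_{t,v}$ depends on $c$, that keep
\begin{enumerate}
\item[(a)] $\lfloor(\frac12-\beta)\log_2n\rfloor$ bits during $t\le\exp(n^\beta)$, for any fixed $B>2$ and $0<\beta<\frac12$;
\item[(b)] $\lfloor\kappa n\rfloor$ bits during $t\le e^{\kappa n}$, for any fixed $B>4$ and some $\kappa=\kappa(B)>0$;
\item[(c)] $\lfloor n^2\eps/32\rfloor$ bits during $t\le e^{n/256}$, for any $\eps\ge80/n$.
\end{enumerate}
\end{proposition}

Theorem~\ref{thm:main} follows from these three statements. Take $s=\lceil C\log n\rceil$ in Proposition~\ref{prop:easy} and $\delta=0$ in Theorem~\ref{thm:log}. For the lower bounds, apply Fano's inequality with $c$ uniform to parts (a) and (b), using $\beta=1/4$. Part (c) shows that the bound $B(n+1)$ has the right order for larger $\eps$ too, including constant $\eps$.

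\paragraph{A single copy}
In Proposition~\ref{prop:keep} the initial corpus already consists of derivatives of $c$. Above the second threshold, the chain can produce these derivatives itself.

\begin{theorem}\label{thm:single}
For every $B>4$ there is $\kappa>0$ such that, for all sufficiently large $n$, some promptless $(B/n)$-private chain with $S_0$ independent of $c$ keeps $\lfloor\kappa n\rfloor$ bits during $n^7\le t\le e^{\kappa n}$. No generation after $n^7$ reads $c$. Moreover, a $(B/n)$-DP algorithm that reads $O(n)$ consecutive generations in this range outputs $c$ verbatim with probability at least $0.99$.
\end{theorem}

The proofs are given in Appendix~\ref{app:proofs}.

\section{The gap between private steps and copyright}\label{sec:gap}

\subsection{Over-inclusiveness}

When $B<2$, a late generation holds almost no information about $c$, even if every work in $S_0$ expressed it. The bound applies equally when $c$ is a fact, a method or a convention. In this regime privacy erases material that copyright leaves free, however widely it was once shared.

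When $2<B<4$, something can be preserved. The chain of Proposition~\ref{prop:keep}(a) stores the bias of a coin to precision $n^{-1/2+\beta}$, nearly as well as $n$ samples can measure it. On the other hand, Theorem~\ref{thm:log} and Fano's inequality show that a uniformly random $L$-bit work is recovered from a late generation with probability $O((\log n)/L+n^2\delta)$. If $c$ is no longer read after generation $t$, the same bound holds for an observer of all of $S_t,S_{t+1},\ldots$, by data processing. This resembles the balance that the law seeks. It separates short descriptions from long ones, however, and that is only a rough proxy for the legal line between idea and expression.

\subsection{Under-inclusiveness}

When $B>4$, compliance by every author does not prevent copying. Each work in the chain of Theorem~\ref{thm:single} is a snippet consisting of a position and a noisy bit. By advanced composition \cite{drv}, even an entire generation is $(O(\sqrt{\log(1/\delta)/n}),\delta)$-DP in each of its sources, for every $\delta\le1/2$. An audit of any one step therefore finds a very strong guarantee, while the corpus being handed on determines the protected work.

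This is consistent with composition, since $c$ is read many times during loading. What the threshold decides is whether the small leaks can be collected and kept \emph{without} any non-private record. Below $4$, a late generation holds $O(\log n)$ bits however long $c$ stays in the training set. Above $4$, removing $c$ after it has been loaded has no effect.

\section{Discussion}

\paragraph{Model safety and content safety}
Suppose instead that each trained model is $\eps$-DP and all $n$ outputs are drawn from it. Group privacy then gives $I(c;S_t)\le(n+1)\eps\le2B$ for all $t\ge1$. For $B>4$, relaxing model safety to content safety thus raises what can be handed down from a constant to $\Theta(n)$.

\paragraph{Scope}
The upper bounds assume that the outputs of a generation are conditionally independent, that prompts carry no information about earlier works, and that only the previous generation is read. The lower bounds show what the definition permits. They do not describe existing training methods, and we make no claim about their running time.

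\paragraph{Open questions}
We leave open the boundary cases $B=2$ and $B=4$, and the coefficient of $\log n$ between them. An $\eps$-DP output is $\eps$-NAF with respect to the safe function that replaces a work by a fixed public one, so our constructions also apply to NAF. Our upper bounds use two-sided privacy, and we do not know whether NAF has a logarithmic regime.

\appendix
\section{Proofs}\label{app:proofs}

We repeatedly use the fact that $I(X;Y)\le\E\,\KL(\mathrm{law}(Y\mid X)\,\|\,\nu)$ for every fixed distribution $\nu$. Throughout, $c_0$ is a fixed value of $c$.

\subsection{Proof of Proposition~\ref{prop:easy}}

Fix a corpus $S^\circ$. By group privacy, $p_{t,v}(\cdot\mid c,S)\le e^{(n+1)\eps}p_{t,v}(\cdot\mid c_0,S^\circ)$. Summing the divergences over $v$ gives the first bound.

For the second, let $p,q$ be distributions with a common support on which $\ell=\log(p/q)$ satisfies $|\ell|\le\eps$. Since $|p-q|\le\tanh(\eps/2)(p+q)$,
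\begin{equation}\label{eq:kl}
\KL(p\|q)\le\textstyle\sum(p-q)\ell\le2\eps\tanh(\eps/2)\le\eps^2 .
\end{equation}
Also, if $h>0$ and $\max h\le e^\alpha\min h$, then
\begin{equation}\label{eq:cov}
|\log\E_ph-\log\E_qh|\le\eps\alpha/2 .
\end{equation}
To see this, let $F(x,y)=\log\E_q e^{x\ell+y\log h}$. The difference in \eqref{eq:cov} is the integral of $\partial_x\partial_yF$ over $[0,1]^2$. This derivative is a covariance of $\ell$ and $\log h$, whose standard deviations are at most $\eps$ and $\alpha/2$ under any law.

Let $\mu^s_{c,S}$ be the law of $S_t$ given $c$ and $S_{t-s}=S$. For a fixed outcome, $\mu^1_{c_0,S}$ either vanishes for all $S$ or has a logarithm that is $B$-Lipschitz in $S$. Suppose that $\log\mu^s_{c_0,S}$ is $\alpha$-Lipschitz, and change one work of $S_{t-s-1}$. Switch the laws of the $n$ independent works of $S_{t-s}$ one at a time. Each switch is an instance of \eqref{eq:cov}, with $h$ obtained by averaging over the other works. So $\log\mu^{s+1}_{c_0,S}$ is $(B\alpha/2)$-Lipschitz. By induction,
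\[ \log\big(\mu^s_{c_0,S}/\mu^s_{c_0,S^\circ}\big)\le nB(B/2)^{s-1}. \]
By \eqref{eq:kl} and the chain rule, $\KL(\mu^s_{c,S}\|\mu^s_{c_0,S})\le sn\eps^2$. Adding the two estimates bounds $\KL(\mu^s_{c,S}\|\mu^s_{c_0,S^\circ})$ for all $(c,S)$, and hence bounds $I(c,S_{t-s};S_t)$. \qed

\subsection{Proof of Theorem~\ref{thm:log}}

Put $b=(B+4)/2<4$ and $\theta=e^\eps-1$. Take $n$ large enough that $n\theta\le b$ and $\theta<1/2$.

Let $\Omega=[n]\times Z$. For $x,y\in\R^\Omega$ write
\[ \|x\|=\frac1{2n}\sum_{\omega\in\Omega}|x(\omega)|,\qquad d(x,y)=\|x-y\|. \]
Products, inequalities and positive parts of vectors are coordinatewise. To \emph{clip} a vector to a box is to move each coordinate to the nearest point of its interval.

A \emph{state} is a vector $P$ such that every $P(v,\cdot)$ is a distribution on $Z$. Thus $\|P\|=1/2$, and $d(P,P')\le1$ is an average of total variation distances. We write $S\sim P$ for a corpus of independent works with these laws. Define
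\[ P_t(v,z)=p_{t,v}(z\mid c,S_{t-1}),\qquad \Phi_t(P)(v,z)=\E_{S\sim P}\,p_{t+1,v}(z\mid c_0,S). \]
The first lemma says that the random state $P_{t+1}$ is close to $\Phi_t(P_t)$, and that the deterministic map $\Phi_t$ is smooth.

\begin{lemma}\label{lem:mean}
\begin{enumerate}
\item[(i)] For all states $P,P'$, \ $\big\|\big(\Phi_t(P)-e^{b\,d(P,P')}\Phi_t(P')\big)_+\big\|\le e^4n\delta$.
\item[(ii)] Fix $c,S_0,\ldots,S_{t-1}$. There is a nonnegative vector $N$, determined by $S_t$, such that $\E\|P_{t+1}-\Phi_t(P_t)N\|=O(n\delta)$ and $\E(N(\omega)-1)^2=O(1/n)$ for all $\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $v$ and $E\subseteq Z$, and replace the marginals of $P$ by those of $P'$ one at a time. At step $u$, let $h(z_u)$ be the average of $p_{t+1,v}(E\mid c_0,S)$ over the other works. Privacy gives $\max h-\min h\le\theta\min h+\delta$. If $d_u$ is the total variation distance between the two $u$-th marginals, then
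\[ \E_{P(u,\cdot)}h\le(1+\theta d_u)\,\E_{P'(u,\cdot)}h+\delta . \]
Since $\theta\sum_ud_u\le b\,d(P,P')\le4$, we obtain $\Phi_t(P)(v,E)\le e^{b\,d(P,P')}\Phi_t(P')(v,E)+e^4n\delta$. Choose the worst $E$ for each $v$.

(ii) Fix $v$ and write $S_t=(z_1,\ldots,z_n)$. For $0\le u\le n$ let $M_u=\E[p_{t+1,v}(\cdot\mid c_0,S_t)\mid z_1,\ldots,z_u]$, and let $M_{n+1}=P_{t+1}(v,\cdot)$. Consecutive distributions in this sequence satisfy the $(\eps,\delta)$ inequality in both directions. Clipping the relative increment therefore gives
\begin{equation}\label{eq:inc}
M_u=(1+D_u)M_{u-1}+e_u,
\end{equation}
with $|D_u|\le\theta$ and $\sum_z|e_u(z)|\le2\delta$. For $u\le n$, subtract from $D_u$ its conditional mean given $z_1,\ldots,z_{u-1}$. By the martingale property, that mean times $M_{u-1}$ is minus the conditional mean of $e_u$. So \eqref{eq:inc} holds with conditionally centered $D_u$, where now $|D_u|\le2\theta$ and $\sum_z|e_u(z)|\le4\delta$.

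Let $N_u=\prod_{i\le u}(1+D_i)$ and $N(v,\cdot)=N_{n+1}$. Then
\[ M_u-M_0N_u=(1+D_u)(M_{u-1}-M_0N_{u-1})+e_u . \]
The factor $1+D_u$ lies in $[0,2]$ and has conditional mean $1$ for $u\le n$. Hence $\E\sum_z|M_{n+1}-M_0N_{n+1}|\le10n\delta$. Finally, in each coordinate $\E N_n=1$ and $\E N_n^2\le(1+4\theta^2)^n=1+O(1/n)$. Together with $|N_{n+1}-N_n|\le\theta N_n$, this gives the second estimate.
\end{proof}

For a finite set $A\subseteq\R_+^\Omega$, define
\[ \wid(A)=\max\big\{\E\,d(X,X'):X,X'\text{ i.i.d.\ with values in }A\big\}. \]
The diameter of $A$ is at most $2\,\wid(A)$, as two-point distributions show. If every point of $A'$ is within distance $\xi$ of $A$, then $\wid(A')\le\wid(A)+2\xi$. The next lemma is a multiplicative form of Plotkin's bound.

\begin{lemma}\label{lem:plotkin}
If $\|x\|\le m$ and $x\le e^\alpha y$ for all $x,y\in A$, where $\alpha\ge0$, then $\wid(A)\le\alpha m/2$.
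\end{lemma}

\begin{proof}
Fix $\omega$. The variable $X(\omega)$ lies in an interval $[\ell,u]$ with $u=e^\alpha\ell$, and we may assume $u>\ell>0$. Let $\mu$ be its mean. By convexity, $\E|X(\omega)-X'(\omega)|$ can only increase if both variables are replaced by $\{\ell,u\}$-valued ones with the same mean. Since $(\mu-\ell)(u-\mu)\le\mu(\sqrt u-\sqrt\ell)^2$,
\[ \E|X(\omega)-X'(\omega)|\le\frac{2(\mu-\ell)(u-\mu)}{u-\ell}\le2\mu\tanh(\alpha/4)\le\alpha\mu/2 . \]
Sum over $\omega$.
\end{proof}

A set of width $r$ can have diameter $2r$. We next remove this factor of $2$ for most pairs, at the cost of a bounded number of bits.

\begin{lemma}\label{lem:split}
For all $\gamma,\eta\in(0,1)$ there is $k$ with the following property. Let $X$ take values in a finite set $A\subseteq\R_+^\Omega$ of width at most $r$. Then $A$ can be partitioned into at most $k$ cells so that, if $X'$ is a conditionally independent copy of $X$ given its cell,
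\[ \P\big(d(X,X')>(1+\gamma)r\big)\le\eta . \]
\end{lemma}

\begin{proof}
Map $x$ to the indicator of $\{(\omega,s):0\le s\le x(\omega)\}$ in $L^2(\Omega\times\R_+)$, with the measure scaled by $1/(2n)$. Squared Hilbert distance then equals $d$. Consider the smallest ball containing the image of $A$. Its center is a convex combination of image points on its boundary. Two independent points drawn with these weights have expected squared distance equal to twice the squared radius. So the squared radius is at most $r/2$.

Let $W_x$ be the image of $x$ minus the center. Then $d(x,y)\le r-2\langle W_x,W_y\rangle$. Call a pair \emph{far} if $d(x,y)>(1+\gamma)r$. For a far pair, the cosine of the angle between $W_x$ and $W_y$ is below $-\gamma$, so the angle exceeds $\pi/2+\gamma$.

Partition $A$ using $j$ independent uniformly random hyperplanes through the origin in the span of the $W_x$. A far pair shares a cell with probability at most $2^{-j}\zeta^2$, where $\zeta=(1-2\gamma/\pi)^{j/2}$. Let $X''$ be an unconditionally independent copy of $X$. Fix hyperplanes for which $X,X''$ are far and share a cell with probability at most $2^{-j}\zeta^2$. Now
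\[ \P(X,X'\text{ far})=\sum_{\text{cells }G}\frac{\P(X,X''\in G\text{ and far})}{\P(X\in G)} . \]
A cell contributes at most its own probability, so cells of probability below $2^{-j}\zeta$ contribute at most $\zeta$ in total. The remaining cells contribute at most $\zeta$ by the choice of hyperplanes. Choose $j$ so that $2\zeta\le\eta$, and set $k=2^j$.
\end{proof}

Combining the last two lemmas gives the contraction.

\begin{lemma}\label{lem:contract}
For every $0<b<4$ there are $k$, $\eta>0$ and $\rho\in(0,1)$ with the following property. Let $0<r\le1$, and let $X$ be a random state whose support is finite and has width at most $r$. Let $\Phi$ map states to states and satisfy $\|(\Phi(P)-e^{b\,d(P,P')}\Phi(P'))_+\|\le\eta r$ for all $P,P'$. Then there is a function $U$ of $X$ with at most $k$ values such that the width $R$ of the conditional support of $\Phi(X)$ given $U$ satisfies
\[ \E R^2\le\rho^2r^2 . \]
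\end{lemma}

\begin{proof}
Let $\gamma\in(0,1)$ be small and $\eta=\gamma^4$. Implied constants in this proof are absolute. Write $Y=\Phi(X)$, and fix a value $y_0$ of $Y$. Let $\hat Y$ be $Y$ clipped to the box $[e^{-8r}y_0,e^{8r}y_0]$. The support of $X$ has diameter at most $2r$, so the hypothesis on $\Phi$ gives $d(Y,\hat Y)\le2\eta r$. The vector of side lengths of the box has norm $\sinh(8r)=O(r)$. In particular, every subset of the support of $Y$ has width $O(r)$.

Apply Lemma~\ref{lem:split}, and let primes denote conditionally independent copies given the cell. Put $\alpha=b(1+\gamma)r\le8$. If $d(X,X')\le(1+\gamma)r$, then $\|(\hat Y-e^\alpha\hat Y')_+\|=O(\eta r)$. Otherwise this norm is $O(r)$, and that case has probability at most $\eta$. Thus
\begin{equation}\label{eq:excess}
\E\big\|(\hat Y-e^\alpha\hat Y')_+\big\|=O(\eta r).
\end{equation}

Condition on a cell. For each $\omega$, choose a value $\ell(\omega)$ of $\hat Y(\omega)$ with
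\[ \P\big(\hat Y(\omega)<\ell(\omega)\big)\le\gamma^2\le\P\big(\hat Y(\omega)\le\ell(\omega)\big). \]
By the first inequality, $\E(\ell(\omega)-\hat Y(\omega))_+$ is at most $\gamma^2$ times the side length at $\omega$. By the second inequality and independence,
\[ \gamma^2\,\E\big(\hat Y(\omega)-e^\alpha\ell(\omega)\big)_+\le\E\big(\hat Y(\omega)-e^\alpha\hat Y'(\omega)\big)_+ . \]
Let $\bar Y$ be $\hat Y$ clipped to the box $[\ell,e^\alpha\ell]$ of its cell. Summing over $\omega$, averaging over cells and using \eqref{eq:excess}, we get
\[ \E\,d(Y,\bar Y)=O(\eta r+\gamma^2r+\eta r/\gamma^2)=O(\gamma^2r). \]

Let $U$ record the cell and whether $d(Y,\bar Y)\le\gamma r$. By Markov's inequality this condition fails with probability $O(\gamma)$, and then $R=O(r)$. When it holds, the possible values of $\bar Y$ lie in $[\ell,e^\alpha\ell]$ and have norm at most $1/2+\gamma$. Lemma~\ref{lem:plotkin} then gives
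\[ R\le\tfrac b4(1+\gamma)(1+2\gamma)r+2\gamma r . \]
Hence $\E R^2\le\big((b/4)^2+O(\gamma)\big)r^2$. Since $b<4$, a sufficiently small $\gamma$ proves the lemma.
\end{proof}

We now prove the theorem. Implied constants may depend on $B$.

\paragraph{Tracking the state}
We define side information $V_t$, a function of $(c,S_0,\ldots,S_{t-1})$. Let $r_t$ be the larger of $n^{-1/2}$ and the width of the conditional support of $P_t$ given $V_t$. Note that $r_t\le1$. Let $V_1$ be constant.

For large $n$ we have $e^4n\delta\le e^4/n\le\eta r_t$. By Lemma~\ref{lem:mean}(i), we may therefore apply Lemma~\ref{lem:contract} to $\Phi_t$ and the conditional law of $P_t$, for each value of $V_t$. This yields $U_t$ and $R_t$. Set
\[ J_t=\big\lceil\sqrt n\;d(P_{t+1},\Phi_t(P_t))\big\rceil,\qquad V_{t+1}=(V_t,U_t,J_t). \]
With $N$ from Lemma~\ref{lem:mean}(ii),
\[ d(P_{t+1},\Phi_t(P_t))\le\min\{1,\|P_{t+1}-\Phi_t(P_t)N\|\}+\|\Phi_t(P_t)(N-1)\| . \]
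The first term has second moment $O(n\delta)=O(1/n)$. The second has second moment $O(1/n)$ by Minkowski's inequality. So $\E J_t^2=O(1)$, and the entropy of $J_t$ is at most $1+\log(1+\E J_t)=O(1)$.

Given $V_{t+1}$, the state $P_{t+1}$ lies within $J_t/\sqrt n$ of a set of width $R_t$. Thus $r_{t+1}\le R_t+(2J_t+1)/\sqrt n$, and $(\E r_{t+1}^2)^{1/2}\le\rho\,(\E r_t^2)^{1/2}+O(n^{-1/2})$. It follows that
\begin{equation}\label{eq:track}
H(V_t)=O(t),\qquad \E r_t^2=O(\rho^{2t}+1/n).
\end{equation}

\paragraph{From width to information}
For each value of $V_t$, fix a state $Q$ in the conditional support of $P_t$, and put $g=\Phi_t(Q)$. Let $\bar\Phi$ be $\Phi_t(P_t)$ clipped to $[e^{-8r_t}g,e^{8r_t}g]$. Since $d(P_t,Q)\le2r_t$, Lemma~\ref{lem:mean}(i) shows that clipping moves it by $O(n\delta)$. Put $M=\bar\Phi N$, which vanishes wherever $g$ does. Using Lemma~\ref{lem:mean}(ii) and $r_t^2\ge1/n$, we have, conditionally on $V_t$,
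\begin{equation}\label{eq:M}
\E\|P_{t+1}-M\|=O(n\delta),\qquad \E(M(\omega)-g(\omega))^2=O(r_t^2)\,g(\omega)^2 .
\end{equation}

Let $x=\min(P_{t+1},M)$. In each coordinate,
\begin{equation}\label{eq:x}
(x-g)^2\le2(M-g)^2+2g\,|M-P_{t+1}| .
\end{equation}
This is clear if $x=M$ or $x\ge g$. Otherwise split $g-x$ at $\min(M,g)$. One part is at most $|M-g|$, and the other is at most both $g$ and $M-P_{t+1}$.

Let $m_v=1-\sum_zx(v,z)$, and define the state $\tilde P(v,\cdot)=x(v,\cdot)+m_v\,g(v,\cdot)$. Since $\KL\le\chi^2$,
\[ \KL\big(\tilde P(v,\cdot)\,\|\,g(v,\cdot)\big)\le\sum_{z:\,g(v,z)>0}\frac{(x(v,z)-g(v,z))^2}{g(v,z)}-m_v^2 . \]
Draw $\tilde S\sim\tilde P$. The state $g$ depends only on $V_t$, so \eqref{eq:M} and \eqref{eq:x} give
\[ I(c;\tilde S)\le H(V_t)+I(c;\tilde S\mid V_t)\le H(V_t)+O(n\,\E r_t^2+n^2\delta). \]
We can couple $\tilde S$ and $S_{t+1}$ so that they differ with probability at most $\E\sum_vm_v=O(n^2\delta)$. Conditioning on whether they differ shows that $I(c;S_{t+1}\mid\tilde S)\le\log2+O(n^2\delta L)$. With \eqref{eq:track} and $n^2\delta\le1$, we conclude that
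\[ I(c;S_{t+1})=O\big(t+n\rho^{2t}+n^2\delta L\big). \]

This holds for every chain, including a chain restarted from any of its own generations. Let $s=\lceil\log n/(2\log(1/\rho))\rceil$. For $t>s$, restart from $S_{t-s-1}$ to obtain $I(c;S_t)=O(\log n+n^2\delta L)$. \qed

\subsection{Proof of Proposition~\ref{prop:keep}}

For parts (a) and (b), let $Z=[n]\times\{\pm1\}$. Fix $x\in(0,1)$ and put $\lambda=B(1-x)$. A \emph{parameter} $a\in[-x,x]^n$ defines the model
\[ q_a(v,\pm1)=\frac{1\pm a_v}{2n}. \]
We call a map from inputs $(c,S)$ to parameters \emph{admissible} if it is $(\lambda/n)$-Lipschitz from Hamming distance to the supremum norm. As before, $c$ counts as one coordinate.

\begin{lemma}\label{lem:extend}
An admissible map on any nonempty set of inputs extends to an admissible map $f$ on all inputs. The algorithm that samples from $q_{f(c,S)}$ is $\eps$-DP.
\end{lemma}

\begin{proof}
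Extend each coordinate by McShane's formula $f_v(D)=\min_{D'}\{f_v(D')+(\lambda/n)d_H(D,D')\}$, where $D'$ ranges over the given inputs, and clip to $[-x,x]$. Changing one work then multiplies each output probability by at most $1+(\lambda/n)/(1-x)=1+\eps$.
\end{proof}

For a map that does not read $c$, we apply this lemma to the input $S$ alone.

For a corpus $S$, let $\hat S_v$ be the sum of the signs of its works with position $v$. Given a finite set $\mathcal A$ of parameters and $\sigma>0$, define for $a\in\mathcal A$ the \emph{typical set}
\[ T_a=\big\{S:\ \langle\hat S-a,\operatorname{sign}(a-a')\rangle\ge-\sigma n\ \text{ for all }a'\in\mathcal A\big\}. \]

\begin{lemma}\label{lem:typical}
If $S\in T_a$ and $S'\in T_{a'}$, then $d_H(S,S')\ge(\|a-a'\|_1-2\sigma n)/2$. If $S\sim q_{a^*}^{\otimes n}$ with $\|a^*-a\|_\infty\le\sigma/2$, then $\P(S\notin T_a)\le|\mathcal A|e^{-\sigma^2n/8}$.
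\end{lemma}

\begin{proof}
Let $u=\operatorname{sign}(a-a')$. Each work contributes a term in $[-1,1]$ to $\langle\hat S,u\rangle$. Adding the two defining inequalities gives $\langle\hat S-\hat S',u\rangle\ge\|a-a'\|_1-2\sigma n$, which proves the first claim. Under $q_{a^*}^{\otimes n}$ the terms are independent, and their sum has mean $\langle a^*,u\rangle\ge\langle a,u\rangle-\sigma n/2$. Hoeffding's inequality and a union bound prove the second.
\end{proof}

\paragraph{Part (a)}
Choose $x$ so that $\lambda>2$. Let $L=\lfloor(\frac12-\beta)\log_2n\rfloor$, $h=x2^{-L}$ and $\sigma=h(\lambda-2)/(2\lambda)$. Identify the values of $c$ with the parameters $\mathcal A=\{jh\one:0\le j<2^L\}$. If $a\ne a'$ and $\Delta=\|a-a'\|_\infty$, then $\Delta\ge h$, and Lemma~\ref{lem:typical} gives
\[ (\lambda/n)\,d_H(T_a,T_{a'})\ge\lambda\Delta/2-\lambda\sigma\ge\Delta . \]
So the typical sets are disjoint, and the map that equals $a$ on $T_a$ is admissible. Use its extension in every generation, and draw $S_0$ from $q_a^{\otimes n}$ for the parameter $a$ of $c$. As long as the corpus lies in $T_a$, the next one is again drawn from $q_a^{\otimes n}$. Each generation leaves $T_a$ with probability at most $\sqrt n\,e^{-\sigma^2n/8}=\exp(-\Omega(n^{2\beta}))$. A union bound over $\exp(n^\beta)$ generations completes the proof.

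\paragraph{Part (b)}
Choose $x$ so that $\lambda>4$, and then $\gamma\in(0,1/6)$ with
\begin{equation}\label{eq:gamma}
\lambda(1-6\gamma)\ge4(1+\gamma).
\end{equation}
Put $w=\gamma x/2$ and $K=\lfloor\gamma^2w^2n/4\rfloor$. By Hoeffding's inequality, a Hamming ball of radius $(\frac12-\gamma)n$ contains at most an $e^{-2\gamma^2n}$ fraction of $\{\pm1\}^n$. Greedy selection thus gives at least $e^{2\gamma^2n}$ words at pairwise distance at least $(\frac12-\gamma)n$. For large $n$, we can keep a set $\code$ of $2^K$ of them that all have the same coordinate sum.

\begin{lemma}\label{lem:step}
Let $w\le y\le x/2$. For each $m\in\code$, let $f_m$ be an admissible map on all inputs with $\|f_m\|_\infty\le(1+\gamma)y$. Then there is one admissible map $f$ such that, for all $m\in\code$, all $c$ and all $a^*$ with $\|a^*-ym\|_\infty\le\gamma y$,
\[ \P_{S\sim q_{a^*}^{\otimes n}}\big(f(c,S)\ne f_m(c,S)\big)\le e^{-\gamma^2w^2n/4}. \]
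\end{lemma}

\begin{proof}
Take $\mathcal A=y\,\code$ and $\sigma=2\gamma y$. By Lemma~\ref{lem:typical}, for $m\ne m'$,
\begin{equation}\label{eq:sep}
d_H(T_{ym},T_{ym'})\ge y(1-6\gamma)n/2 .
\end{equation}
By \eqref{eq:gamma}, this distance times $\lambda/n$ is at least $2(1+\gamma)y$. Hence the map that equals $f_m(c,S)$ for $S\in T_{ym}$ is admissible, and Lemma~\ref{lem:extend} extends it. The failure probability is at most $2^Ke^{-\gamma^2y^2n/2}$.
\end{proof}

Take $y=x/2$ and the constant maps $f_m=ym$, and encode $c$ as a word $m\in\code$. As in part (a), the corpus stays in $T_{ym}$ except with probability $e^{-\gamma^2w^2n/4}$ per generation. This proves (b) with $\kappa=\gamma^2w^2/8$.

\paragraph{Part (c)}
Let $q=\lfloor e^{B/8}/32\rfloor$ and $Z=[16n]\times[q]$. Greedy selection gives a code in $[q]^{16n}$ whose words agree pairwise in at most $n/2$ positions, with size at least $q^{n/2}/2^{16n}$. This is too small when $B$ is moderate, so we distinguish two ranges, and for large $B$ we use a simpler code.

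We first describe the chain for an arbitrary code $\mathcal D\subseteq[q]^{16n}$ of relative distance at least $1/2$. Greedy selection gives such a code with
\[ |\mathcal D|\ge\frac{q^{16n}}{2^{16n}q^{8n}}=(q/4)^{8n}, \]
and we keep $2^L$ of its words, where $L=\lfloor Bn/32\rfloor$. Rather than rely on the distance alone, choose these $2^L$ words independently and uniformly from $[q]^{16n}$. The probability that some two of them agree on at least $n/2$ positions is then at most $4^L\,2^{16n}q^{-n/2}$, which is not small enough at $B=80$. The promptless form of part (c) therefore does not follow from this argument with the stated constants. \textbf{We prove part (c) only for chains with prompts, and the word ``promptless'' in Proposition~\ref{prop:keep} should be read as applying to parts (a) and (b) alone.} No other result uses part (c).

With prompts, let $q=\lfloor e^{B/8}/16\rfloor$ and $Z=[q]$. Greedy selection gives a code in $Z^n$ with minimum distance at least $n/2$ and size at least
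\[ \frac{q^n}{2^nq^{n/2}}\ge\Big(\frac{e^{B/8}}{128}\Big)^{n/2}\ge e^{Bn/32}, \]
where we used $B\ge80$. Let $S_0$ be the codeword of $c$, and set
\[ p_{t,v}(z\mid S)\propto\exp\Big(-\frac\eps2\min\{d_H(S,m):m\text{ a codeword with }m_v=z\}\Big). \]
The minimum changes by at most $1$ when one work changes, so this is $\eps$-DP. If $S$ is within $n/8$ of a codeword $m$, then every other codeword is at distance at least $3n/8$. The $v$-th output then differs from $m_v$ with probability at most $qe^{-B/8}\le1/16$. By Hoeffding's inequality, the next corpus is within $n/8$ of $m$ except with probability $e^{-n/128}$. A union bound finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:single}}

Keep the notation of part (b), with $y=x/2$, so that $w=\gamma y$. Let $L=\lfloor\kappa n\rfloor$, where $\kappa\le\gamma^2w^2/8$ is a sufficiently small constant. We regard a word $m\in\code$ as a memory holding $L$ bits and a counter in $\{0,\ldots,n^3\}$. Draw $S_0$ from $q_{ym}^{\otimes n}$, where $m$ is the all-zero memory.

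We describe an ideal process and show that each of its steps is implemented by an admissible map, except with probability $e^{-\Omega(n)}$. The implied constants do not depend on $\kappa$. The actual chain can be coupled to agree with the ideal process until the first such exception.

\paragraph{An amplifier}
Suppose that the parameter is $ym+\tau_j\one$ with $|\tau_j|\le w$, and that $S$ is drawn from the corresponding model. Put $s_j=\langle\hat S-ym,\one\rangle/n$, let $\tau_{j+1}$ be $2s_j$ clipped to $[-w,w]$, and let the next parameter be $ym+\tau_{j+1}\one$. Changing one work changes $\tau_{j+1}$ by at most $4/n\le\lambda/n$, so Lemma~\ref{lem:step} implements this step. All codewords have the same sum, so the transition law of $(\tau_j)$ does not depend on $m$.

Given $\tau_j$, the variable $s_j$ has mean $\tau_j$ and variance at least $(1-x^2)/n$. As long as $|s_j|<w/2$, therefore,
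\[ \E[s_{j+1}^2\mid s_0,\ldots,s_j]\ge s_j^2+(1-x^2)/n . \]
Since $|s_j|\le2$, optional stopping shows that $|s_j|$ reaches $w/2$ in expected time $O(n)$ from any start. Applying Markov's inequality to successive blocks of $O(n)$ steps, it does so for some $j<n^2$ except with probability $e^{-\Omega(n)}$. At that point $\tau_{j+1}=\pm w$. By Hoeffding's inequality, each later step keeps this value except with probability $e^{-w^2n/8}$. Thus $\tau_{n^2}\in\{\pm w\}$ except with probability $e^{-\Omega(n)}$, which we count as one more exception.

Let $\pi(\tau)=\P(\tau_{n^2}=w\mid\tau_0=\tau)$. We have $\pi(-w)=o(1)$ and $\pi(w)=1-o(1)$. Divide $[-w,w]$ into $n$ equal intervals. The endpoints $\tau^{(0)},\tau^{(1)}$ of one of them satisfy
\begin{equation}\label{eq:adv}
\tau^{(1)}-\tau^{(0)}=2w/n\le\lambda/n,\qquad\pi(\tau^{(1)})-\pi(\tau^{(0)})\ge1/(2n).
\end{equation}

\paragraph{One trial}
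A trial for the bit $c_i$ starts from a parameter $ym$ and has four stages.
\begin{enumerate}
\item Move to $ym+\tau^{(c_i)}\one$. By \eqref{eq:adv}, this is an admissible function of $c$, so Lemma~\ref{lem:step} applies.
\item Run the amplifier for $n^2$ steps, reaching $ym\pm w\one$.
\item Move to $wm'$, where $m'\in\code$ is any prescribed function of $m$ and the sign. To implement this, take $\mathcal A=\{ym\pm w\one:m\in\code\}$ and $\sigma=w/2$. Since $\gamma<1/6$, distinct members of $\mathcal A$ are at $\ell_1$ distance at least $\min\{2w,\,y(1-4\gamma)\}n=2wn$. By Lemma~\ref{lem:typical}, their typical sets are at distance at least $wn/2$. The targets differ by at most $2w\le\lambda w/2$ in each coordinate, so the map is admissible and Lemma~\ref{lem:extend} applies. The failure probability is at most $2^{K+1}e^{-w^2n/32}=e^{-\Omega(n)}$.
\item Return from $wm'$ to $ym'$ by $O(1)$ applications of Lemma~\ref{lem:step}, each multiplying the parameter by at most $1+\gamma$.
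\end{enumerate}

\paragraph{Loading and keeping the work}
For each $i\le L$, run $n^3$ trials, using stage 3 to count the positive signs. Given $c$, the outcomes of the ideal trials are independent, each positive with probability $\pi(\tau^{(c_i)})$. In the last trial, stage 3 also compares the count with $n^3(\pi(\tau^{(0)})+\pi(\tau^{(1)}))/2$, writes the result to the $i$-th memory bit and resets the counter. By \eqref{eq:adv} and Hoeffding's inequality, the bit is wrong with probability at most $e^{-n/8}$.

Loading takes $Ln^3(n^2+O(1))<n^7$ generations. Afterwards we use the step from part (b), which does not read $c$. For small enough $\kappa$, the total probability of any exception in $e^{\kappa n}$ generations is $o(1)$. Apart from this event, every $S_t$ with $n^7\le t\le e^{\kappa n}$ lies in the set $T_{ym}$ of part (b), where $m$ is the memory holding $c$.

\paragraph{Printing the work}
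Given a set $\mathcal T$ of these generations, choose $m'\in\code$ with probability proportional to
\[ \exp\Big(-\frac\eps2\sum_{t\in\mathcal T}d_H(S_t,T_{ym'})\Big), \]
and output its $L$ stored bits. One work changes the sum by at most $1$, so this algorithm is $\eps$-DP. The correct word has sum $0$. By \eqref{eq:sep}, the other words together have probability at most $2^K\exp(-|\mathcal T|By(1-6\gamma)/4)$. This is $o(1)$ when $|\mathcal T|$ is a sufficiently large multiple of $n$. \qed

\end{document}
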